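# Matrices with Low-Rank-Plus-Shift Structure: Short Proofs for Merging Partial SVDs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zha and Zhang proved that if $A^TA$ is a positive semi-definite matrix of rank $k$ plus $\sigma^2I$, then the best rank-$k$ approximation of $A$ can be recovered from those of its column blocks. We prove this theorem in a few lines, using only orthogonal projectors. We also give a short perturbation analysis. When the perturbation of $A^TA$ has norm less than half the smallest positive eigenvalue of the low-rank term, we bound the error independently of the largest eigenvalue of that term. This sharpens the perturbation bound in Zha and Zhang's report once a missing $\sigma^2$ is restored there. An example shows that the correction is necessary.

## 1. Introduction

In latent semantic indexing and other large-scale applications, one often needs a low-rank approximation of a matrix that can only be processed a block of columns at a time. The optimal approximation comes from the singular value decomposition (SVD). We recall this classical fact [2] in terms of projectors.

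Throughout, matrices are real, projectors are orthogonal, and $\|\cdot\|$ is the two-norm. Eigenvalues $\lambda_j(\cdot)$ are in nonincreasing order. If $M$ has $q$ columns, then $\sigma_j(M)=\lambda_j(M^TM)^{1/2}$ for $j\le q$, and $\sigma_{q+1}(M)=0$.

**Theorem 1.1.** *Let $M$ have $q$ columns and let $0\le j\le q$. Let $\Pi$ project onto the span of orthonormal eigenvectors of $M^TM$ belonging to its $j$ largest eigenvalues. Then the partial SVD*

$$\operatorname{best}_j(M)=M\Pi$$

*is a best approximation to $M$ of rank at most $j$ in the Frobenius norm, and $\|M-M\Pi\|=\sigma_{j+1}(M)$.*

We call $\Pi$ a *leading projector* of rank $j$ for $M$. If eigenvalues are tied there may be several, and our results hold for every choice.

A matrix $A$ has *low-rank-plus-shift structure* if

$$A^TA=X+\sigma^2I,\qquad X\text{ symmetric positive semi-definite},\quad \operatorname{rank}(X)=k. \tag{1.1}$$

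The main theorem of Zha and Zhang [9, Theorem 4.2] says that, under (1.1), replacing the column blocks of $A$ by suitable partial SVDs of rank at most $k$ does not change $\operatorname{best}_k(A)$. Their Theorem 5.3 estimates the change when (1.1) holds approximately. Our aim is to simplify both arguments.

Section 2 sets up the merging procedure and reviews earlier work. Section 3 proves the main theorem. Section 4, which is not needed for that proof, treats perturbations, and Section 5 concludes.

## 2. Merging Partial SVDs

Let $A=[A_1,\dots,A_s]\in\mathbb R^{m\times n}$, where $A_i$ has $n_i$ columns. Given $0\le k_i\le n_i$, let $P_i$ be a leading projector of rank $k_i$ for $A_i$. Then

$$[\operatorname{best}_{k_1}(A_1),\dots,\operatorname{best}_{k_s}(A_s)]=AP,\qquad P=\operatorname{diag}(P_1,\dots,P_s). \tag{2.1}$$

The problem is to compare $\operatorname{best}_k(AP)$ with $\operatorname{best}_k(A)$.

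Zha and Simon [8] used (1.1) to justify updating, in which one of two blocks is truncated. Zha and Zhang [9] truncate both. Their proof takes the SVD of each block, shows that three blocks of a transformed cross-product vanish, deduces orthogonality relations among the left singular vectors, and assembles a block factorization of $A$. This is the simplest earlier proof known to us. A sequel [10] gives necessary and sufficient conditions for exact merging. We have not had access to its text or to the journal version of [9], so our comparisons refer to the 1998 report.

Several ideas used below have precedents.

- Vecharynski and Saad [7] interpret updating as a Rayleigh–Ritz projection with a block diagonal right basis, which is the viewpoint of (2.1). Baker, Gallivan and Van Dooren [1] relate incremental methods to eigensolvers for $A^TA$.
- Iwen and Ong [4] prove exactness of hierarchical merging for matrices of rank $k$, the case $\sigma=0$.
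- Himpe, Leibner and Rave [3] bound the error of hierarchical merging by summing squared local errors, and Liberty [5] uses similar accounting for matrix sketches. In Section 4 we do this after subtracting the shift.

## 3. The Low-Rank-Plus-Shift Theorem

Let $X_i$ be the diagonal block of $X$ corresponding to $A_i$, and let $r_i=\operatorname{rank}(X_i)$. Theorem 4.2 of [9] is the case $s=2$, $k_i=r_i$ of the following statement.

**Theorem 3.1.** *Let $A=[A_1,\dots,A_s]$ satisfy (1.1). Then $r_i\le k\le r_1+\dots+r_s$, and whenever $r_i\le k_i\le n_i$ for all $i$,*

$$\operatorname{best}_k([\operatorname{best}_{k_1}(A_1),\dots,\operatorname{best}_{k_s}(A_s)])=\operatorname{best}_k(A).$$

*Proof.* Write $X=Y^TY$ with $Y=[Y_1,\dots,Y_s]$ partitioned like $A$. Then $\operatorname{rank}(Y)=k$ and $\operatorname{rank}(Y_i)=r_i$, which gives the rank inequalities.

Since $A_i^TA_i=Y_i^TY_i+\sigma^2I$, its first $r_i$ eigenvectors span the row space of $Y_i$. Hence $Y_iP_i=Y_i$ for all $i$, that is, $YP=Y$. If $Q$ projects onto $\operatorname{range}(X)$, the row space of $Y$, it follows that

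$$PQ=Q,\qquad (AP)^T(AP)=X+\sigma^2P.$$

Both $X+\sigma^2P$ and $X+\sigma^2I$ leave the $k$-dimensional space $\operatorname{range}(X)$ invariant. Their eigenvalues exceed $\sigma^2$ on this space and are at most $\sigma^2$ on its orthogonal complement, where $X$ vanishes. So $Q$ is the unique leading projector of rank $k$ for both $AP$ and $A$, and

$$\operatorname{best}_k(AP)=APQ=AQ=\operatorname{best}_k(A).\qquad\square$$

**Remark.** The ranks $r_i$ need not be known, since $k_i=\min\{k,n_i\}$ is always admissible. Taking $k_i=n_i$ leaves a block untouched, which covers the updating problem of [8].

## 4. Perturbation Analysis

Above, no discarded direction carries any part of $X$. Under a perturbation, each truncation loses a small amount, and we add up the losses. The following lemma makes this sufficient. Its proof uses the classical splitting of a difference of two projectors; see [6].

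**Lemma 4.1.** *Let $Q$ be a leading projector of rank $k\ge1$ for $A$, and let $R$ be any projector of rank $k$. Then $\|AQ-AR\|\le\|AQ(I-R)\|$.*

*Proof.* Write $Q=VV^T$ and $R=WW^T$, where $V$ and $W$ have $k$ orthonormal columns. Since $C=V^TW$ is square,

$$\|(I-Q)R\|^2=\|I-C^TC\|=\|I-CC^T\|=\|Q(I-R)\|^2.$$

With $\delta=\|AQ(I-R)\|$, this gives

$$\|A(I-Q)R\|\le\sigma_{k+1}(A)\|(I-Q)R\|\le\sigma_k(A)\|Q(I-R)\|\le\delta.$$

Now $AQ-AR=AQ(I-R)-A(I-Q)R$. The two terms have orthogonal ranges, because $QA^TA(I-Q)=0$. Thus for every $v$,

$$\|(AQ-AR)v\|^2\le\delta^2\|(I-R)v\|^2+\delta^2\|Rv\|^2=\delta^2\|v\|^2.\qquad\square$$

The only other tool is Weyl's inequality [2]: for symmetric $S$ and $F$, one has $|\lambda_j(S+F)-\lambda_j(S)|\le\|F\|$. We keep the notation $X_i$, $r_i$. The inequalities $r_i\le k\le\sum r_i$ still hold, since they concern $X$ alone.

**Theorem 4.2.** *Let $A=[A_1,\dots,A_s]$ satisfy $A^TA=X+\sigma^2I+E$, with $X$ symmetric positive semi-definite of rank $k\ge1$. Put $\lambda=\lambda_k(X)$ and $\varepsilon=\|E\|$, and assume $\lambda>2\varepsilon$. If $r_i\le k_i\le n_i$ for all $i$, then*

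$$\Delta=\operatorname{best}_k(A)-\operatorname{best}_k([\operatorname{best}_{k_1}(A_1),\dots,\operatorname{best}_{k_s}(A_s)])$$

*satisfies*

$$\|\Delta\|^2\le 2(s+1)\,\varepsilon\,\frac{\lambda-\varepsilon+\sigma^2}{\lambda}. \tag{4.1}$$

*Proof.* Set

$$a=\lambda+\sigma^2-\varepsilon,\qquad b=\sigma^2+\varepsilon,\qquad c=\max\{\sigma^2-\varepsilon,0\},$$

so that $a>b\ge c\ge0$. Weyl's inequality gives $\sigma_k(A)^2\ge a$ and $\sigma_n(A)^2\ge c$. In particular, $Z=(A^TA-cI)^{1/2}$ is defined.

1) Let $P$ be as in (2.1); its rank is at least $k$. We can write $\operatorname{best}_k(AP)=APR=AR$, where $R$ projects onto a $k$-dimensional subspace of $\operatorname{range}(P)$. Indeed, if $\operatorname{rank}(AP)\ge k$, every leading projector of rank $k$ for $AP$ is of this kind. Otherwise, take any such subspace containing the row space of $AP$. Then

$$I-R=N_0+N_1+\dots+N_s,$$

where $N_0=P-R$, and for $i\ge1$ the projector $N_i$ has $I-P_i$ as its $i$th diagonal block and zeros elsewhere.

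2) The matrices $(AP)^T(AP)$ and $A_i^TA_i$ lie within distance $b$ of $PXP$ and $X_i$, which are positive semi-definite of ranks at most $k$ and $k_i$. By Theorem 1.1 and Weyl's inequality,

$$\|AN_0\|^2=\sigma_{k+1}(AP)^2\le b,\qquad \|AN_i\|^2=\sigma_{k_i+1}(A_i)^2\le b\quad(i\ge1).$$

A unit vector $v$ in the range of any $N_i$ therefore has $\|Zv\|^2=\|Av\|^2-c\le b-c$. Hence

$$\|Z(I-R)\|^2=\Big\|\sum_{i=0}^sZN_iZ\Big\|\le\sum_{i=0}^s\|ZN_i\|^2\le(s+1)(b-c).$$

3) Let $Q$ be the leading projector of rank $k$ for $A$. Since $c\ge0$, every $x\ge a$ satisfies $x\le\frac{a}{a-c}(x-c)$. Expanding $v$ in eigenvectors of $A^TA$ thus gives $\|AQv\|^2\le\frac a{a-c}\|Zv\|^2$ for all $v$. By Lemma 4.1,

$$\|\Delta\|^2\le\|AQ(I-R)\|^2\le\frac{a}{a-c}\|Z(I-R)\|^2\le(s+1)\,a\,\frac{b-c}{a-c}.$$

Finally, $a-c\le\lambda$, so

$$\frac{b-c}{a-c}=1-\frac{\lambda-2\varepsilon}{a-c}\le\frac{2\varepsilon}{\lambda}.\qquad\square$$

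**Remark.** To compare with [9, Theorem 5.3], take $s=2$ and put

$$\eta=\sqrt{\varepsilon(\|X\|+2\varepsilon)},\qquad \alpha_\sigma=\frac{\sqrt{\lambda-\varepsilon+\sigma^2}}{\lambda}.$$

That theorem assumes $\lambda>3\varepsilon+2\eta$. It asserts $\|\Delta\|\le\alpha_0(\varepsilon+4\eta)$ for some $k_1,k_2\le k$ with $k_1+k_2\ge k$. Under the weaker assumption $\lambda>2\varepsilon$, and with $k_i=r_i$, inequality (4.1) and $\eta\ge\sqrt{\varepsilon\lambda}$ give

$$\|\Delta\|\le\alpha_\sigma\sqrt{6\varepsilon\lambda}\le\frac{\sqrt6}{4}\,\alpha_\sigma(\varepsilon+4\eta). \tag{4.2}$$

The absence of $\sigma^2$ from the printed constant appears to be a misprint. Part 4 of the proof in [9] arrives at the factor $\tilde\alpha=\sqrt{\mu+\sigma^2}/\mu$, where $\mu=\lambda_k(X+E)$. Since $\lambda-\varepsilon\le\mu\le3\lambda/2$, we have

$$\tilde\alpha\ge\tfrac23\alpha_\sigma>\tfrac{\sqrt6}{4}\alpha_\sigma.$$

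So (4.2) proves the bound of [9] with either corrected constant, $\alpha_\sigma$ or $\tilde\alpha$. It also proves the bound as printed when $\sigma^2\le\frac53(\lambda-\varepsilon)$. For unrestricted $\sigma$ the printed bound is false, as we now show.

**Example.** Let $0<t\le1/10$ and

$$x=(1,t,0)^T,\qquad X=xx^T,\qquad E=\operatorname{diag}(0,0,2t^2),\qquad A=(X+\sigma^2I+E)^{1/2}.$$

Then $k=1$, $\lambda=1+t^2$, $\varepsilon=2t^2$, and $3\varepsilon+2\eta<0.4<\lambda$. Let $A_1$ be the first column of $A$ and $A_2$ the other two.

Since $A_2^TA_2=\operatorname{diag}(\sigma^2+t^2,\sigma^2+2t^2)$, the first column of $\operatorname{best}_{k_2}(A_2)$ vanishes for $k_2=0$ and for $k_2=1$. So for all $k_1,k_2\le1$, the second column of $AP$ is zero, and so is that of $\operatorname{best}_1(AP)$. On the other hand, $\operatorname{best}_1(A)=Axx^T/\lambda$ has second column $tAx/\lambda$. Therefore

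$$\|\Delta\|^2\ge\frac{t^2\|Ax\|^2}{\lambda^2}=\frac\varepsilon2\cdot\frac{\lambda+\sigma^2}{\lambda}.$$

For $t=1/10$ and $\sigma=10$ this gives $\|\Delta\|>1$, whereas $\alpha_0(\varepsilon+4\eta)<0.6$. The same lower bound shows that the first estimate in (4.2) cannot be improved by more than a factor of $\sqrt{12}$.

## 5. Concluding Remarks

The main theorem of Zha and Zhang rests on the identity $YP=Y$: truncating the blocks changes the shift from $\sigma^2I$ to $\sigma^2P$ and leaves $X$ intact. Neither left singular vectors nor cross-products $A_i^TA_j$ need to be examined. For $\|E\|<\lambda_k(X)/2$, summing the losses of the individual truncations replaces the eight-part perturbation argument of [9] and removes $\|X\|$ from both the hypothesis and the bound. We have not determined the best constant in (4.1).

## References

[1] C. G. Baker, K. A. Gallivan and P. Van Dooren. Low-rank incremental methods for computing dominant singular subspaces. *Linear Algebra and its Applications*, 436:2866–2888, 2012.

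[2] G. H. Golub and C. F. Van Loan. *Matrix Computations*. Johns Hopkins University Press, 2nd edition, 1989.

[3] C. Himpe, T. Leibner and S. Rave. Hierarchical approximate proper orthogonal decomposition. arXiv:1607.05210.

[4] M. A. Iwen and B. W. Ong. A distributed and incremental SVD algorithm for agglomerative data analysis on large networks. arXiv:1601.07010.

[5] E. Liberty. Simple and deterministic matrix sketching. *Proceedings of ACM SIGKDD*, 581–588, 2013.

[6] G. W. Stewart and J.-G. Sun. *Matrix Perturbation Theory*. Academic Press, 1990.

[7] E. Vecharynski and Y. Saad. Fast updating algorithms for latent semantic indexing. arXiv:1310.2008.

[8] H. Zha and H. D. Simon. On updating problems in latent semantic indexing. *SIAM Journal on Scientific Computing*, 21:782–791, 1999.

[9] H. Zha and Z. Zhang. On matrices with low-rank-plus-shift structure: partial SVD and latent semantic indexing. Report LBNL-42279, Lawrence Berkeley National Laboratory, 1998. Journal version: *SIAM Journal on Matrix Analysis and Applications*, 21:522–536, 1999.

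[10] Z. Zhang and H. Zha. Structure and perturbation analysis of truncated SVDs for column-partitioned matrices. *SIAM Journal on Matrix Analysis and Applications*, 22:1245–1262, 2001.
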